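# Near-minimax regression in nearly linear time for every design and every band-limited covariance

Claude

*Autonomous unpublished manuscript*

## Abstract

Fast wavelet methods exist for unequally spaced, correlated data, but their guarantees require regularity of the design and of the noise. A block-dependent estimator is constructed whose error is within a power of $\log n$ of the minimax error for the design and covariance actually given. The noise is Gaussian with a known covariance of bounded bandwidth, which may be nonstationary and singular. For an arbitrary design, the factor is $(\log n)^{3/2}$ over Sobolev classes of integer order with $1\le p\le\infty$, including total variation classes. It is $(\log n)^2$ over Hölder and Besov classes $B^\alpha_{p,p}$ with $\alpha>1/p$ and neither $\alpha$ nor $\alpha-1/p$ an integer. One estimator achieves this for every monotone seminorm loss, hence globally and at every point at once, and it adapts to the radius of the class over a polynomial range. For polynomially separated points, a variant with known radius adapts instead to the Hölder exponent. Adapting to both is impossible in this generality. The cost is $n(\log n)^{O(1)}$ operations in exact real arithmetic.

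## 1 Introduction

Consider points $0=x_0<x_1<\dots<x_n=1$, $n\ge2$, and observations

$$y_i=f(x_i)+\varepsilon_i,\qquad i\in O\subset\{1,\dots,n\},\tag{1}$$

where $\varepsilon\sim N(0,\Sigma)$ and $\Sigma$ is known. Indices outside $O$ mark places, such as the points of a dyadic grid, where $f$ is to be estimated but is not observed. For a class $\mathcal F$ and a loss $\|\cdot\|$ on the vector $(f(x_i))_{i=1}^n$, the minimax error is

$$R(\mathcal F)=\inf_{\hat f}\sup_{f\in\mathcal F}\mathbb E\|\hat f-f\|.\tag{2}$$

For equally spaced points and i.i.d. noise, Donoho, Johnstone, Kerkyacharian and Picard [11] showed that wavelet thresholding is fast and comes within a logarithmic factor of (2) for many classes and losses at once. Cai [5] removed the logarithm from the global rate for $p\ge2$ by thresholding in blocks. Regular unequal spacings were treated by Cai and Brown [6], and stationary noise by Johnstone and Silverman [12]. Later work covers design densities with zeros [2] and long-memory errors [16]. Each of these papers works out the rate for a particular family of models.

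Kovac and Silverman [15] proposed a fast method for general designs and band-limited $\Sigma$. They interpolate to a grid and threshold each wavelet coefficient according to its variance. Chicken [7] replaced this by block-dependent thresholding and obtained the global and local rates of the ideal model. That theorem requires gaps of order $1/n$, bounded coefficient variances, and an algebraic condition that makes the block sums of squares chi-squared.

The rate of the ideal model need not be the right target. With bandwidth one, the error of these methods can exceed (2) by a factor $\sqrt n$ (Section 3). The question left by [7, 15] is whether bounded bandwidth alone is enough for a fast method to come close to (2).

The closest results for general covariances are those of Juditsky and Nemirovski. In any Gaussian linear model, a linear estimator found by semidefinite programming is within a logarithmic factor of the minimax Euclidean risk over their ellitopes [13]. These include $\ell_p$ balls for $p\ge2$. Their polyhedral estimators [14] also apply when $p<2$, where optimality is established in special cases such as diagonal models. Neykov [18] gives fast near-optimal estimators over symmetric norm balls, for white noise and for regression with well-behaved design matrices. None of this gives nearly linear time for a general band-limited $\Sigma$. For total variation classes it does not give a near-minimax estimator in polynomial time.

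This paper answers the question affirmatively. No formula for (2) is needed. The estimator is built so that its error is a sum of about $\log_2n$ layers, each of which, after rescaling, is a hypercube of alternatives that no estimator can resolve. The error thus supplies its own minimax lower bound.

Several ingredients are borrowed. The linear statistics come from Donoho's duality between estimation and optimal recovery [10]. The selection rule is Lepski's [17], and the hypercube bound is Assouad's [3]. The tree of corrections resembles interpolating wavelet transforms [9] and multiscale smoothers [8]. The preprocessing uses the merge-and-prune method of computational geometry [1].

Section 2 describes the function spaces and the estimator. Section 3 gives three examples. The theorems are stated in Section 4 and proved in Section 5, and the preprocessing is carried out in the Appendix.

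## 2 Function spaces, blocks, and the estimator

### 2.1 Noise, losses, and function spaces

The noise is assumed to be given in the form

$$\xi_i=A_i\xi_{i-1}+B_iz_i,\qquad \varepsilon_i=D_i\xi_i,\qquad A_1=0,\tag{3}$$

where $\xi_i\in\mathbb R^\nu$, the $z_i$ are independent standard normal variables, and the matrices are otherwise arbitrary.

If $\Sigma$ has bandwidth $b$, so does its Cholesky factor. This remains true for singular $\Sigma$, since a zero pivot of a positive semidefinite matrix comes with a zero column. Thus (3) holds with $\nu=b+1$: the state stores the latest innovations and is carried unchanged past unobserved points. For the cyclic bandwidth of [7, 15], the last $b$ rows of the factor may be full, and $b$ running sums are added to the state.

The loss may be any *monotone* seminorm on $\mathbb R^n$, meaning that $|v_i|\le|w_i|$ for all $i$ implies $\|v\|\le\|w\|$. Examples are all weighted $\ell_t$ norms, $1\le t\le\infty$, and the error at a single point.

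Let $1\le p\le\infty$ and $\mathcal F(M)=\{f:|f|\le M\}$, where $|f|$ is one of the following. Sums and integrals of $p$th powers have their usual meaning when $p=\infty$.

**(i)** For an integer $\alpha\ge1$, $|f|=\|f^{(\alpha)}\|_{L_p}$. When $p=1$ this is read as the total variation of the right-continuous function $f^{(\alpha-1)}$.

**(ii)** For $\alpha=r+s>1/p$, with $r$ an integer, $0<s<1$ and $s\ne1/p$,
$$|f|^p=\int_0^1\!\!\int_0^1\frac{|f^{(r)}(x)-f^{(r)}(t)|^p}{|x-t|^{1+sp}}\,dx\,dt.$$
This is the seminorm of $B^\alpha_{p,p}$, and the Hölder seminorm when $p=\infty$.

**(iii)** For $\alpha,p$ as in (ii) and $1\le q\le\infty$, $|f|$ is the full norm of $B^\alpha_{p,q}$. In this case all gaps $x_i-x_{i-1}$ are assumed to be at least $n^{-\kappa}$, for a fixed $\kappa$.

Cases (i) and (ii) place no condition on the design.

### 2.2 Blocks and paths

A *block* $I=\{k+1,\dots,l\}$ has *ends* $k,l$ and length $\lambda_I=x_l-x_k$. Starting from the root $\{1,\dots,n\}$, each block with more than one index is split at its *middle* $\lfloor(k+l)/2\rfloor$ into children $I_-$ and $I_+$. The parent of $I$ is $I^*$, and the tree has depth $J=\lceil\log_2n\rceil$.

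Put $m=\alpha$ in case (i), and $m=\lceil\alpha-1/p\rceil$ otherwise. A *jet* $u_i=(u_i^{(0)},\dots,u_i^{(m-1)})$ stands for a function value and its derivatives at $x_i$. Let $P_I$ be the Taylor polynomial of $u_k$ at $x_k$. In cases (ii) and (iii) with $s<1/p$, add to it the term $\bar u_I(x-x_k)^m/m!$, where $\bar u_I=(u_l^{(m-1)}-u_k^{(m-1)})/\lambda_I$. The scaled remainder is

$$\eta_I=\Big(\lambda_I^{\,j+1/p-\alpha}\big\{u_l^{(j)}-P_I^{(j)}(x_l)\big\}\Big)_{0\le j<m}.\tag{4}$$

Each block is assigned a vector $T_I$.

- In case (i), $T_I=\eta_I$ for leaves and $T_I=0$ otherwise.
- In case (ii), $T_I=\eta_I$ for every block. If $s<1/p$ and $I$ is not a leaf, the entry $\min(\lambda_{I_-},\lambda_{I_+})^{1/p-s}(\bar u_{I_+}-\bar u_{I_-})$ is appended.
- Case (iii) is the same as (ii), with $u_0$ and $u_n$ appended at the root.

Thus $T_I$ is linear in the jets at the ends and middle of $I$. The *roughness* on $I$ is
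$$\rho_I=\Big(\sum_{I'\subset I}|T_{I'}|_1^p\Big)^{1/p},$$
where the sum is over blocks of the tree. The subscript is omitted at the root.

**Lemma 1** *There are $L_1,L_2\ge1$, with $L_1L_2$ at most $C$, $CJ$ and $CJ^2$ in cases (i), (ii) and (iii), such that the following hold. Every $f$ has a jet sequence with $u_i^{(0)}=f(x_i)$ and $\rho\le L_1|f|$. Every jet sequence has a function $F$ with $F(x_i)=u_i^{(0)}$ and $|F|\le L_2\rho$.*

Let $d=m+\nu$. A *path* $v$ on $I$ consists of states $(u_i,\xi_i)\in\mathbb R^d$, $k\le i\le l$, and numbers $\zeta_i$, $i\in I$, such that $\xi_i=A_i\xi_{i-1}+B_i\zeta_i$ for $i\in I$. It determines four objects:

- its *signal* $g(v)\in\mathbb R^n$, equal to $u_i^{(0)}$ on $I$ and to zero elsewhere;
- its *data* $y(v)=(u_i^{(0)}+D_i\xi_i)_{i\in I\cap O}$;
- its *energy* $e_I(v)=|\zeta|_2$;
- its *skeleton* $\sigma_I(v)$, consisting of the states at the ends of $I$ and, unless $I$ is a leaf, at its middle.

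A path is *silent* if $y(v)=0$, so that its noise hides its signal exactly. Let $U_I$ be the space of skeletons of silent paths on $I$. The *true path* $v^*$ is formed from the jets of $f$ given by Lemma 1, the noise states, and $\zeta=z$.

A silent path whose states vanish at both ends of $I$ extends by zero to a silent path on the root. Its skeleton is zero on every block not contained in $I$. For such paths $\psi_I$ on blocks of one depth, and any signs,

$$\rho\Big(\sum_I\pm\psi_I\Big)=\Big(\sum_I\rho_I(\psi_I)^p\Big)^{1/p}.\tag{5}$$

### 2.3 The estimator

Let $\tau=C_0\sqrt{\log n}\ge1$, where $C_0$ is a large constant. Suppose the radius lies in $[M_-,M_+]$, with $M_+/M_-\le n^\kappa$. Let $\mathcal M$ consist of the numbers $\mu_0,2\mu_0,4\mu_0,\dots$, where $\mu_0=M_-/(n\tau)$, up to the first one that is at least $L_1M_+$. It has $O(\log n)$ elements, and the largest is denoted $\bar\mu$. Define

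$$T_I^\mu=T_I/\mu,\qquad \rho_I^\mu=\rho_I/\mu,\qquad N_I^\mu(v)=\max\{\rho_I^\mu(v),e_I(v)\}.$$

The *cost* $N_I^\mu$ is nonincreasing in $\mu$. The next lemma describes the preprocessing, which does not use the data.

**Lemma 2** *Let $K=2025d^2$. In $n(\log n)^{O(1)}$ operations one can compute, for all $I$ and $\mu$, a Euclidean seminorm $Q_I^\mu$ on $U_I$, a linear map $X_I^\mu$ taking each $\sigma\in U_I$ to a silent path with skeleton $\sigma$, and a linear statistic $\hat\sigma_I^\mu$ of the data in $I$, with the following properties. If $v$ is silent and $\sigma=\sigma_I(v)$, then*

$$N_I^\mu(X_I^\mu\sigma)\le Q_I^\mu(\sigma)\le K N_I^\mu(v).\tag{6}$$

*There are at most $3d$ vectors $h_t$, depending on $I$ and $\mu$, with $|h_t|_2\le1$, such that for every path $v$ on $I$ the error $\hat\sigma_I^\mu(y(v))-\sigma_I(v)$ lies in $U_I$ and*

$$Q_I^\mu\big(\hat\sigma_I^\mu(y(v))-\sigma_I(v)\big)\le K\Big\{\rho_I^\mu(v)+\max_t|h_t\cdot\zeta|\Big\}.\tag{7}$$

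The estimator has three steps.

**Step 1. Estimate each skeleton.** For each block, find the smallest $\mu$ such that
$$Q_I^{\mu'}(\hat\sigma_I^\mu-\hat\sigma_I^{\mu'})\le4K^2\tau\quad\text{for all }\mu'\ge\mu,$$
and set $\hat\sigma_I=\hat\sigma_I^\mu$. Let $\tilde f_i$ be the function value at $x_i$ in the estimated skeleton of the leaf $\{i\}$.

**Step 2. Reconcile each block with its parent.** Let $\partial_I$ read off the states at the ends of $I$ from a skeleton of $I$ or of $I^*$. For each non-root block and each $\mu$, minimize
$$Q_I^\mu(\sigma)^2+Q_{I^*}^\mu(\sigma')^2$$
over $\sigma\in U_I$ and $\sigma'\in U_{I^*}$, subject to

$$\partial_I\sigma-\partial_I\sigma'=\partial_I\hat\sigma_I-\partial_I\hat\sigma_{I^*}.\tag{8}$$

This is a least squares problem in at most $6d$ variables. It is feasible because the two estimation errors satisfy (8). Select the smallest $\mu$ for which the minimum is at most $(9K^3\tau)^2$, or $\bar\mu$ if there is none. With a minimizer for that $\mu$, chosen by any fixed rule, put
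$$\Phi_I=X_I^\mu\sigma,\qquad \Phi_I'=X_{I^*}^\mu\sigma',\qquad w_I=g(\Phi_I)-g(\Phi_I')\mathbf 1_I.$$

**Step 3. Reconstruct.** Summing over non-root blocks, set

$$\hat f=\tilde f-\sum_Iw_I.\tag{9}$$

## 3 Three examples

In each example $x_i=i/n$.

**Coefficient variances are not enough.** Let $n$ be dyadic, and let $\varepsilon_{2i-1}=2\varepsilon_{2i}$, where the $\varepsilon_{2i}$ are independent standard normals. The bandwidth is one. If $f$ is 1-Lipschitz, the noiseless statistic $2y_{2i}-y_{2i-1}$ is within $2/n$ of $f$ at both points. Hence $R\le2/n$ in the normalized $\ell_2$ norm.

A periodic wavelet estimator applied directly to these data, with its coarsest coefficients left unthresholded as in [7, 15], preserves the sample mean. That mean has variance $9/(2n)$, so the error is at least of order $n^{-1/2}$. By Theorem 1, the error of (9) is $O(n^{-1}\log^{3/2}n)$.

**Some logarithm is necessary.** Take i.i.d. standard noise, Lipschitz classes, and the loss at a middle point. The minimax errors for $M=n^{-1/2}$ and $M=1$ are of order $n^{-1/2}$ and $n^{-1/3}$.

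Suppose an estimator has root mean squared error at most $n^{-0.4}$ at $f=0$. Let $f$ be a 1-Lipschitz tent of height $c(\log n/n)^{1/3}$, so that $\sum f(x_i)^2=O(c^3\log n)$. As in Brown and Low [4], the Cauchy–Schwarz inequality bounds the absolute mean of the estimator under $f$ by $n^{-0.4+O(c^3)}$. For small $c$ this is negligible compared with the height. Adaptation to the radius therefore costs at least a factor of order $(\log n)^{1/3}$.

**The radius and the exponent cannot both be unknown.** For $\alpha=r+s$ with $0<s\le1$, let $\mathcal H^\alpha(M)$ contain the functions for which $\|f\|_\infty$ plus the $s$-Hölder constant of $f^{(r)}$ is at most $M$. Observe only $f(x_1)$ and $f(x_2)$, without noise, and estimate $f(x_2+t)$, where $t\asymp n^{-1/3}$.

Linear extrapolation has error $O(n^{-2/3})$ over $\mathcal H^2(1)$. Constant extrapolation has error $O(n^{-2/3})$ over $\mathcal H^{1/2}(2n^{-1/2})$. The first class contains $x-1/n$, and the second contains its truncation to the range $[0,1/n]$. These functions give the same data and differ by $t$ at the target. Every estimator thus loses a factor of order at least $n^{1/3}$ on one of the two classes.

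## 4 Theorems on convergence rates

Operations are counted in exact real arithmetic, with comparisons and real powers allowed.

**Theorem 1** *Let the data follow (1) and (3). Let $\mathcal F(M)$ be a class of type (i), (ii) or (iii), and suppose $M_+/M_-\le n^\kappa$. Then, for every $M\in[M_-,M_+]$ and every monotone seminorm, the estimator (9) satisfies*

$$\sup_{f\in\mathcal F(M)}\big(\mathbb E\|\hat f-f\|^2\big)^{1/2}\le C(\log n)^\gamma R(\mathcal F(M)),$$

*where $\gamma=3/2$, $2$ and $3$ in the three cases. The constant $C$ depends only on $\alpha,p,q,\kappa$ and $\nu$. Preprocessing takes $O(n(\log n)^{C'})$ operations, with $C'$ depending only on $\alpha$ and $\nu$. Each data set then takes $O(n\log^2n)$ operations.*

The estimator depends on neither $M$ nor the loss, so the global and the pointwise bounds hold simultaneously. The constants do not involve the variances, the rank or the condition number of $\Sigma$. In cases (i) and (ii) they do not involve the design.

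The third example shows that $\alpha$ must be known if the radius is not. When the radius is known, the same three steps adapt to the Hölder exponent.

**Theorem 2** *Let the data follow (1) and (3), with all gaps at least $n^{-\kappa}$. Fix $M>0$ and an integer $\bar r\ge1$. There is an estimator such that, for every $\alpha\in(0,\bar r]$ and every monotone seminorm,*

$$\sup_{f\in\mathcal H^\alpha(M)}\big(\mathbb E\|\hat f-f\|^2\big)^{1/2}\le C(\log n)^2R(\mathcal H^\alpha(M)),$$

*where $C$ depends only on $\bar r,\kappa$ and $\nu$. The operation counts are as in Theorem 1, with $\bar r$ in place of $\alpha$.*

The powers of $\log n$ are not claimed to be sharp. In the regular models of [5, 7], block thresholding remains better by logarithmic factors. The preprocessing bound is theoretical, as its exponent grows with the bandwidth and rounding error is not considered.

## 5 Proofs

### 5.1 Theorem 1

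Let $Z$ be the maximum of $|h_t\cdot z|$ over all the vectors in Lemma 2, for all $I$ and $\mu$. In the next lemma the root is regarded as its own parent.

**Lemma 3** *Suppose $Z\le\tau$, and let $\mu_I\in\mathcal M$ satisfy $\mu_I\le\mu_{I^*}$ and $\rho_I^{\mu_I}(v^*)\le\tau$. Then*

$$\hat f-f=\sum_Ig(\psi_I),\qquad N_I^{\mu_{I^*}}(\psi_I)\le30K^3\tau,\tag{10}$$

*where $\psi_I$ is a silent path on $I$ whose end states vanish unless $I$ is the root. For any value of $Z$, if $\rho^{\bar\mu}(v^*)\le\tau$, there is such a representation with $N_I^{\bar\mu}(\psi_I)\le30K^3(\tau+Z)$.*

*Proof.* Write $\Delta_I^\mu=\hat\sigma_I^\mu-\sigma_I(v^*)$ and $\Delta_I=\hat\sigma_I-\sigma_I(v^*)$. Applying (6) to the path $X_I^\mu\sigma$ gives $Q_I^{\mu'}\le KQ_I^\mu$ for $\mu\le\mu'$. By (7), $Q_I^\mu(\Delta_I^\mu)\le2K\tau$ for all $\mu\ge\mu_I$. Hence $\mu_I$ passes the test in Step 1, and the selected index is at most $\mu_I$. That test, at $\mu'=\mu_I$, now gives

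$$Q_I^{\mu_I}(\Delta_I)\le4K^2\tau+2K\tau\le6K^2\tau.$$

Let $\Psi_I=X_I^{\mu_I}\Delta_I$. This silent path has skeleton $\Delta_I$, and its cost is at most $6K^2\tau$ at every index $\mu\ge\mu_I$.

For a non-root block, the pair $(\Delta_I,\Delta_{I^*})$ satisfies (8). Its objective at the index $\mu_{I^*}$ is at most $72K^6\tau^2$. The index selected in Step 2 is therefore at most $\mu_{I^*}$. By (6), both $\Phi_I$ and $\Phi_I'$ have cost at most $9K^3\tau$ at $\mu_{I^*}$. Define

$$\psi_I=(\Psi_I-\Phi_I)-(\Psi_{I^*}-\Phi_I')\big|_I,\qquad \psi_{\rm root}=\Psi_{\rm root}.$$

Each $\psi_I$ is silent, and for a non-root block its end states vanish by (8). Restriction to a child does not increase the cost, so the bound in (10) holds.

For a non-root block, $g(\psi_I)=g(\Psi_I)-g(\Psi_{I^*})\mathbf 1_I-w_I$. The first two terms telescope along the tree, so

$$\sum_Ig(\psi_I)=\sum_{\text{leaves }I}g(\Psi_I)-\sum_{I\ne{\rm root}}w_I.$$

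On the leaf $\{i\}$ the signal of $\Psi_I$ is a coordinate of its skeleton, namely $\tilde f_i-f(x_i)$. This proves (10).

For arbitrary $Z$, inequality (7) and the test in Step 1 at $\mu'=\bar\mu$ give $Q_I^{\bar\mu}(\Delta_I)\le5K^2(\tau+Z)$. In Step 2, either the threshold is met at some index, or the minimum at $\bar\mu$ is used and is at most $50K^4(\tau+Z)^2$. The same construction, with $\Psi_I=X_I^{\bar\mu}\Delta_I$, gives the last assertion. ∎

**Lemma 4** *Let $\psi_1,\dots,\psi_k$ be silent paths on the root, each with energy at most one, whose signals have disjoint supports. Suppose that for every $\omega\in\{-1,1\}^k$ some function in $\mathcal F$ has the values $\sum_j\omega_jg(\psi_j)$. Then, for every monotone seminorm,*
$$R(\mathcal F)\ge0.3\,\Big\|\sum_jg(\psi_j)\Big\|.$$

*Proof.* Since $A_1=0$, the noise is a linear function $\varepsilon(z)$ of $z$. Let $\zeta^j$ be the input of $\psi_j$. By silence, the data under $\omega$ equal $\varepsilon(z-\sum_j\omega_j\zeta^j)$. Changing one sign moves the mean of the Gaussian argument by at most 2. The two laws of the data therefore have overlap $\int\min(dP,dP')\ge2\,\mathbb P(z_1>1)>0.3$.

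Let $\omega$ be uniform and let $\check f$ be any estimator. For $i$ in the support of $g(\psi_j)$, condition on the other signs and use $|t-a|+|t+a|\ge2|a|$. This gives
$$\mathbb E|\check f_i-f(x_i)|\ge0.3\,|g(\psi_j)_i|.$$
By convexity and monotonicity, $\mathbb E\|\check f-f\|$ is at least the seminorm of the vector of these expectations. ∎

Now let $f\in\mathcal F(M)$ and write $R=R(\mathcal F(M))$, which may be assumed finite. Then $\rho(v^*)\le L_1M\le\bar\mu$. Let $\mu_I$ be the smallest index with $\rho_I(v^*)\le\tau\mu_I$. These indices increase towards the root, and
$$\tau\mu_I\le2\rho_I(v^*)+\tau\mu_0.$$

Suppose first that $Z\le\tau$. Group the paths in (10) by depth into $J+1$ layers, and extend them by zero. Each path has energy at most $C\tau$ and roughness at most $C\tau\mu_{I^*}$. Blocks of one depth are disjoint, and each parent has two children. By (5), any signed sum of the paths in a layer has roughness at most

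$$C\{\rho(v^*)+n\tau\mu_0\}\le CL_1M.$$

By Lemma 1, its signal is interpolated by a function with $|F|\le CL_1L_2M$. After division by $C\max(\tau,L_1L_2)$, the layer therefore satisfies the hypotheses of Lemma 4. That lemma applies to every such family of paths, so it does not matter that this family depends on the data. Summing over layers,

$$\|\hat f-f\|\le CJ\max(\tau,L_1L_2)\,R\le C(\log n)^\gamma R\qquad\text{when }Z\le\tau.\tag{11}$$

For arbitrary $Z$, use the second part of Lemma 3. Each path has energy at most $C(\tau+Z)$, and each signed layer has roughness at most $Cn\bar\mu(\tau+Z)$. Since $\bar\mu\le2L_1n^\kappa M$, the same argument gives

$$\|\hat f-f\|\le Cn^{\kappa+2}(\tau+Z)R.\tag{12}$$

The variable $Z$ is the largest absolute value of $O(n\log n)$ centered normal variables with variances at most one. Hence
$$\mathbb E\,Z^2\mathbf 1\{Z>\tau\}\le Cn^2\tau \exp(-\tau^2/2).$$
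If $C_0^2\ge4\kappa+14$, the event $Z>\tau$ contributes at most $CR^2$ to the mean squared error. Together with (11), this proves the risk bound.

After preprocessing, each pair $(I,\mu)$ requires at most $3d$ inner products over $I$, for a total of $O(nJ|\mathcal M|)$ operations. The selections take $O(n|\mathcal M|^2)$ operations, and (9) takes $O(nJ)$. This completes the proof. ∎

### 5.2 Lemma 1

Let $|f|_I$ denote the seminorm computed on the interval of $I$, and let $H_I$ be the Hermite polynomial of degree at most $2m-1$ having the given jets at its ends. The polynomial $H_I-P_I$ has zero jet at the left end. By rescaling,

$$\sup_{[x_k,x_l]}|(H_I-P_I)^{(j)}|\le C\lambda_I^{\alpha-1/p-j}|\eta_I|_1,\qquad j\ge0.\tag{13}$$

**Case (i).** For the jets of $f$, Taylor's formula and Hölder's inequality give $|\eta_I|_1\le C|f|_I$. Summing over leaves gives $\rho\le C|f|$. Conversely, paste together the polynomials $H_I$ of the leaves. The result is $C^{\alpha-1}$, and (13) with $j=\alpha$ gives $|F|\le C\rho$.

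**Case (ii), from functions to jets.** The remainder $\eta_I$ vanishes on polynomials of degree at most $r$. After rescaling to the unit interval, the Poincaré inequality and the Sobolev embedding into $C^{m-1}$ give $|\eta_I|_1\le C|f|_I$.

If $s<1/p$, then $\bar u_I$ is the mean of $f^{(r)}$ over the interval of $I$. Its means over two nested subintervals, of lengths $t$ and at most $2t$, differ by at most $Ct^{s-1/p}|f|_I$. Join each child to $I$ by a chain of doubling intervals and sum the geometric series. This bounds the appended entry by $C|f|_I$.

At each depth $\sum_I|f|_I^p\le|f|^p$, so one may take $L_1=CJ^{1/p}$.

**Case (ii), from jets to functions.** For a block that is not a leaf, let $G_I$ equal $H_{I_\pm}-H_I$ on the interval of $I_\pm$, and zero elsewhere on the line. Then $F=H_{\rm root}+\sum_IG_I$ has the required values. Put
$$\Gamma=G_I^{(r)},\qquad S_I=|T_I|_1+|T_{I_-}|_1+|T_{I_+}|_1.$$
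The claim is that

$$\Big(\int_0^\infty\|\Gamma(\cdot+t)-\Gamma\|_{L_p(\mathbb R)}^p\,\frac{dt}{t^{1+sp}}\Big)^{1/p}\le CS_I.\tag{14}$$

If $s>1/p$, then $\Gamma$ is continuous. By (13), $|\Gamma'|\le CS_I\lambda^{s-1-1/p}$ on a child of length $\lambda$. By Young's inequality, this part of $\Gamma'$ contributes at most
$$CS_I\min\{t\lambda^{s-1},\,t^{1/p}\lambda^{s-1/p}\}$$
to the norm in (14). Integration proves the claim.

If $s<1/p$, note that
$$|\bar u_{I_\pm}-\bar u_I|=\frac{\lambda_{I_\mp}}{\lambda_I}\,|\bar u_{I_+}-\bar u_{I_-}|.$$
Since $0<1/p-s<1$, this identity and (13) give $|\Gamma|\le CS_I\lambda^{s-1/p}$ on a child of length $\lambda$. There $\Gamma$ is a polynomial of bounded degree. That piece contributes at most $CS_I\lambda^{s-1/p}\min(t,\lambda)^{1/p}$ to the norm, and (14) follows again.

At one depth the supports of the $G_I$ do not overlap, so at most two terms enter any difference of two values. Their sum therefore has seminorm at most $C(\sum_IS_I^p)^{1/p}$. Also $|H_{\rm root}|\le C|\eta_{\rm root}|_1$. Summing over depths gives $L_2=CJ^{1-1/p}$.

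**Case (iii).** The jets at 0 and 1 are bounded by the full $B^\alpha_{p,p}$ norm, and they determine a polynomial of degree at most $r$. Case (ii) therefore covers $q=p$.

For other $q$, it suffices to show that each $f$ agrees at the $x_i$ with a function whose $B^\alpha_{p,1}$ norm is at most $CJ\|f\|_{B^\alpha_{p,\infty}}$. By the inclusions between Besov spaces, this replacement is needed in only one of the two directions of the lemma.

Let $\delta=n^{-\kappa}$, and expand $f$ in a sufficiently regular compactly supported wavelet basis on the interval. The $O(J)$ levels with $2^{-j}\ge\delta$ satisfy the required bound. At each finer level, a wavelet meets boundedly many design points, and each point meets boundedly many wavelets. Hence the values of the remaining part at the $x_i$ have $\ell_p$ norm at most
$$C\sum_{2^{-j}<\delta}2^{-j(\alpha-1/p)}\|f\|_{B^\alpha_{p,\infty}}\le C\delta^{\alpha-1/p}\|f\|_{B^\alpha_{p,\infty}}.$$
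Interpolating these values by disjoint smooth bumps of width $\delta$ adds at most $C\|f\|_{B^\alpha_{p,\infty}}$ to the $B^\alpha_{p,1}$ norm. ∎

### 5.3 Theorem 2

The proofs of Lemmas 2 and 3 use only the following facts about the index set. It is ordered and has $O(\log n)$ elements. Each $T_I^\mu$ is a linear function of the skeleton, of bounded dimension, and the resulting roughness $\rho_I^\mu$ is nonincreasing in $\mu$. The radii may therefore be replaced by exponents.

Take $p=\infty$ and jets of length $\bar r$. For each integer $1\le m'\le\lceil\alpha\rceil$, form the remainder (4) with $m'$ in place of $m$ and $\min(\alpha,m')$ in place of $\alpha$. Let $T_I^{[\alpha]}$ consist of these vectors, together with the first $\lceil\alpha\rceil$ coordinates of the jets at the ends of $I$. Since $\lambda_I\le1$, the corresponding roughness $\rho_I^{[\alpha]}$ is nondecreasing in $\alpha$.

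If $f\in\mathcal H^\alpha(M)$, its derivatives of order below $\lceil\alpha\rceil$ are bounded by $CM$. Setting the higher jet coordinates to zero, Taylor's formula gives $\rho^{[\alpha]}(v^*)\le CM$. Conversely, the construction in Section 5.2 interpolates any jet sequence by a function of Hölder norm at most $CJ\rho^{[\alpha]}$. For $p=\infty$ that construction applies to all $0<s\le1$, with constants depending only on $\bar r$.

Use as indices the multiples of $1/\lceil\log n\rceil$ in $(0,\bar r]$, ordered from largest to smallest. Let $\alpha'$ be the smallest such multiple with $\alpha'\ge\alpha$. Then $\lceil\alpha'\rceil=\lceil\alpha\rceil$, and the gap condition gives
$$\rho^{[\alpha']}(v^*)\le\exp(\kappa)\,\rho^{[\alpha]}(v^*)\le C_1M.$$
Run the estimator with the local terms $\tau T_I^{[\cdot]}/(C_1M)$.

When $Z\le\tau$, apply Lemma 3 with the index $\alpha'$ on every block. Each path has energy at most $C\tau$. By (5), each signed layer has $\rho^{[\alpha]}\le CM$, and so is interpolated by a member of $\mathcal H^\alpha(CJM)$. Lemma 4 gives
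$$\|\hat f-f\|\le CJ^2R(\mathcal H^\alpha(M)).$$

For arbitrary $Z$, the second part of Lemma 3 bounds the energies by $C(\tau+Z)$. It also bounds the signal values by $CM(\tau+Z)$, because these values are entries of the local terms. Bumps of width $n^{-\kappa}$ interpolate each signed layer with Hölder norm at most $Cn^{\kappa\bar r}M(\tau+Z)$. Thus (12) holds with $\kappa\bar r$ in place of $\kappa$, and the proof finishes as in Section 5.1. ∎

## 6 Appendix

Lemma 2 is proved here. Fix $\mu$ and omit it from the notation. "Bounded" means bounded in terms of $d$.

Call a family of vector spaces $V_I$ *recursive* if it has the following form. An element is a tuple $v=(v_-,v_+,t,\zeta,\chi)$, where $v_\pm\in V_{I_\pm}$ are absent at leaves, $\zeta$ is a scalar, and $t,\chi$ have bounded dimension. Each element has an *output* $o(v)$ of dimension at most $3d$. The space $V_I$ is defined by boundedly many linear equations in $(o(v_-),o(v_+),t,\zeta,\chi)$, and $o(v)$ is linear in the same variables. There are two costs,

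$$\rho(v)=\big|(\rho(v_-),\rho(v_+),|t|)\big|_P,\qquad e(v)=\big|(e(v_-),e(v_+),|\zeta|)\big|_2,$$

where $1\le P\le\infty$, and $|t|$ is the $\ell_1$ or the $\ell_\infty$ norm. Put $N=\max(\rho,e)$.

**Lemma 5** *For a recursive family, $n(\log n)^{O(1)}$ operations suffice to find, for every $I$, elements whose outputs form a basis of $o(V_I)$, with the following property. Some have $N=0$, and the others have $N\le1$. For every $v\in V_I$, the coordinates of $o(v)$ along the latter are at most $15N(v)$ in absolute value.*

*Proof.* Lists of elements are built from the leaves upwards. Each listed element carries recorded upper bounds on its two costs. A linear combination is *charged* the sum of these bounds, weighted by the absolute values of its coefficients. The charges dominate the true costs.

Let $\theta=1/(J+1)$ and $\theta_0=6^{-J-1}$. Let $\mathcal G$ contain the powers of $(1+\theta)^{-1}$, from 1 down to the first that is at most $\theta_0$. It has $O(J^2)$ elements.

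*Merging.* At $I$, consider tuples in which $v_\pm$ are combinations from the children's lists. Such a tuple has six partial charges: three contributing to $\rho$, and three to $e$. The tuples with all charges zero have outputs forming a subspace $W$. Put tuples giving a basis of $W$ on the new list, with recorded costs zero.

For each $\beta\in\mathcal G^6$, the tuples whose partial charges are at most $\beta$ form a polyhedron. After variables are split into positive and negative parts and slack variables are added, it is described by nonnegativity and boundedly many equations. Its vertices therefore have boundedly many nonzero coordinates, and can be enumerated in time polynomial in the lengths of the children's lists. Its recession directions have zero charge, so their outputs lie in $W$.

*Pruning.* Work modulo $W$. Among the outputs of these vertices choose a basis of their span with maximal absolute determinant. By Cramer's rule, every vertex output has coordinates in $[-1,1]$. Keep the basis, and one vertex from each occupied cell of a grid of side $\theta/(3d)$. Every output of the polyhedron is then, modulo $W$, a combination of kept outputs whose coefficients have absolute sum at most $1+\theta$.

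Give the kept elements the recorded costs $|(\beta_1,\beta_2,\beta_3)|_P$ and $|(\beta_4,\beta_5,\beta_6)|_2$. Over all $\beta$, the new list has $O(J^{12+3d})$ elements, whatever the lengths of the children's lists.

*Accuracy.* Suppose every element of a child has its output reproduced by a combination with charges at most
$$\Lambda(\rho+\delta N)\quad\text{and}\quad\Lambda(e+\delta N).$$
For absent children take $\Lambda=1$ and $\delta=0$. Given $v\in V_I$, replace $v_\pm$ by such combinations. The equations and the output are unchanged. If all partial charges are zero, the output lies in $W$.

Otherwise divide by the largest partial charge, which is at most $\Lambda(1+\delta)N(v)$, and round the partial charges up to $\mathcal G$. Use the kept elements for this $\beta$, and undo the division. This proves the same statement at $I$ with
$$\Lambda'=(1+\theta)^2\Lambda,\qquad \delta'=3\delta+3\theta_0(1+\delta)\le6\delta+3\theta_0.$$
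After at most $J+1$ steps, $\Lambda\le\exp(2)$ and $\delta\le1$. Both charges are therefore at most $15N(v)$. Moreover, the elements of nonzero recorded cost used for $v$ all have the same recorded pair.

Finally, scale each listed element of nonzero recorded cost so that its larger recorded cost is one. Among these choose a basis modulo $W$ with maximal absolute determinant. All scaled elements have coordinates in $[-1,1]$, which gives the stated bound.

The work at each block is a fixed power of $J$. A chosen element is written out in full by passing its coefficients down the subtree, at a cost of a fixed power of $J$ per index in $I$. The total is $nJ^{O(1)}$. ∎

Lemma 5 is applied twice.

**Silent paths.** These form a recursive family with $P=p$, $t=T_I$, the $\ell_1$ norm on $t$, and the skeleton as output. At a leaf, $\chi$ contains the two states, and the equations express the noise recursion and silence. At other blocks, $\zeta=0$ and the children must agree at the middle.

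Let $b_1,\dots,b_j$ be the resulting basis outputs of zero cost, and let $b_{j+1},\dots,b_k$ be the others. Define $X_I$ by sending each $b_t$ to its path. Let $Q_I(\sigma)$ be $\sqrt{3d}$ times the Euclidean norm of the coordinates of $\sigma$ along $b_{j+1},\dots,b_k$. Then (6) holds with the constant $45d$.

**Linear statistics.** A *certificate* for a vector $c$ is an identity

$$c\cdot\sigma_I(v)=\varphi\cdot y(v)+\sum_{I'\subset I}\ell_{I'}\cdot T_{I'}(v)+h\cdot\zeta\quad\text{for all paths }v\text{ on }I.\tag{15}$$

Its output is $c$. Its costs are the $\ell_{p'}$ norm of $(|\ell_{I'}|_\infty)_{I'}$, where $1/p+1/p'=1$, and $|h|_2$.

Suppose $|c\cdot\sigma_I(v)|\le aN_I(v)$ for all silent $v$. By the Hahn–Banach theorem there are $\ell$ and $h$, with costs at most $a$, for which the last two terms of (15) equal $c\cdot\sigma_I(v)$ on silent paths. The difference vanishes on the kernel of $y(\cdot)$, so it has the form $\varphi\cdot y(v)$. Thus $c$ has a certificate with both costs at most $a$.

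Certificates are also generated by a recursive family. At a leaf, (15) is a bounded system of linear equations, with $t=\ell_I$, the scalar $h$ in the role of $\zeta$, and $\chi=(c,\varphi)$. At another block, take certificates on the two children whose outputs involve only their end states, add them, and add $\ell_I\cdot T_I$ to both sides.

Every certificate arises in this way. Indeed, the part of the right side of (15) belonging to one child vanishes on paths with zero end states, as is seen by extending such a path by zero. It is therefore a linear form in that child's end states. The sum of the two forms and $\ell_I\cdot T_I$ agrees with $c$ on every skeleton whose two halves are attainable. The annihilator of an intersection is the sum of the annihilators, so the two forms can be chosen to make the agreement exact.

Lemma 5 consequently computes a certificate for $c$ with costs at most $45da$ whenever one with costs at most $a$ exists.

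Complete $b_1,\dots,b_k$ to a basis of the ambient space of skeletons, and let $c_t$ be the dual basis. On silent paths, $|c_t\cdot\sigma_I(v)|\le15N_I(v)$ for $j<t\le k$, and $c_t\cdot\sigma_I(v)=0$ for $t>k$. Compute certificates $(\varphi_t,\ell_t,h_t)$, with costs at most $675d$ in the first case and zero in the second. Define

$$\hat\sigma_I(y)=\sum_{t>j}(\varphi_t\cdot y)\,b_t.$$

By (15), the error $\hat\sigma_I(y(v))-\sigma_I(v)$ has zero coordinates for $t>k$, so it lies in $U_I$. For $j<t\le k$, its coordinates are bounded by $675d\,\rho_I(v)+|h_t\cdot\zeta|$. The remaining coordinates do not enter $Q_I$. Dividing each $h_t$ by $675d$ gives (7) with $K=2025d^2$. Repeating the construction for the $O(\log n)$ indices proves Lemma 2. ∎
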